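# The Price of a Gaussian Mixture: Sharp Worst-Case Rates for Componentwise Couplings in Sub-Simulation Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sub-simulation relations for uncertain systems with non-Gaussian noise can be obtained by replacing the noise with a Gaussian mixture and coupling the mixture component by component. In this paper, we determine how much this procedure loses when the mixture is chosen optimally and may have any finite number of components. We consider additive noise with a known density, the identity relation, and model offsets that fill a $d$-dimensional ellipsoid. Let $\omega$ be the one-step error of the maximal coupling of the true noise. As $\omega\to0$, the worst-case error certified with a common covariance matrix has order $\sqrt\omega$. With unrestricted covariances, it is $(\frac{4}{3\sqrt\pi}+o(1))\,\omega\log^{3/2}(1/\omega)$ for $d=1$ and has order $\omega^{d/(2d-1)}$ for $d\ge2$. We also find the exact order for every fixed number of distinct covariance matrices, and we show that noise with convex superlevel sets obeys the one-dimensional orders in every dimension. Finally, allowing signed weights reduces the worst case to order $\omega\log(1/\omega)$ for every $d$.

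## I. Introduction

Formal guarantees for a cyber-physical system are usually computed on a nominal model and then transferred to the real plant. Each time step of this transfer costs some probability. Consider a delivery robot with an uncertain motor gain and a bounded disturbance. As data accumulate, the gain becomes better known, and we would like the cost to shrink in proportion. Does it still do so if the disturbance has been replaced by a mixture of Gaussians?

Coupling-based simulation relations quantify this cost [3], and *sub-simulation relations* extend them to parametric uncertainty [2]. To go beyond Gaussian noise, Schön *et al.* [1] approximate the noise by a *Gaussian mixture model* (GMM) and bound the error in closed form by coupling corresponding components. Two requirements then compete. Firstly, an accurate fit may need narrow components. Secondly, a narrow component overlaps little with its own translate. The universal approximation property of GMMs addresses only the first requirement. In fact, for noise of bounded support, the bound becomes vacuous as the fit becomes exact (Sec. II-B).

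To our knowledge, the optimal balance has not been studied. Figueiredo *et al.* [4] propagate mixtures with total variation guarantees and observe that their bounds deteriorate for small variances. Delon and Desolneux [5] study componentwise couplings for the quadratic transport cost, where the gap to the optimal coupling vanishes for narrow components. Approximation rates such as [6], [7] charge for the number of components, which is free in our problem. The closest analytic result is Meyer's description of the *bump algebra*, the sums of Gaussians on the line with summable heights, as a Besov space [8]. That theory allows signed coefficients, whereas a GMM does not.

In this work, we find the worst-case order of the best bound obtainable in this way, for known noise densities and ellipsoidal sets of model offsets. It depends on the dimension $d$ of the offset set and on the number $m$ of distinct covariance matrices, but not on the state dimension. Our upper and lower bounds match for every $d$ and $m$. For unrestricted covariances, the loss relative to the maximal coupling is polylogarithmic when $d=1$ and polynomial when $d\ge2$.

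Sec. II states the problem. In Sec. III, we construct the surrogates, and in Sec. IV we give the sharp rates. Sec. V treats a package delivery example. The theorems are proved in the appendix.

## II. Preliminaries and Problem Statement

For a function $g$, let $g_\gamma:=g(\cdot-\gamma)$. We identify densities with their measures and write $\mathrm{TV}(p,q):=\frac12\|p-q\|_1$. The volume and perimeter of a set are $|A|$ and $\mathrm{Per}(A)$, and $e_1,\dots,e_d$ are the coordinate vectors. We denote the standard normal distribution function by $\Phi$ and the density of $\mathcal N(0,s^2I_d)$ by $\varphi_s$, and we let $Z\sim\mathcal N(0,I_d)$. A density $p$ is *unimodal* if all sets $\{p>\lambda\}$ are convex. Log-concave densities are unimodal.

Positive constants $c,C$ depend only on $d$ and $m$ and may change between lines. We write $a\asymp b$ if $cb\le a\le Cb$ for all sufficiently small $\omega$, and we abbreviate $\ell:=\log(1/\omega)$.

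### A. Uncertain systems and sub-simulation relations

Consider a system and a nominal model on $\mathbb R^n$,
$$
\mathbf M(\theta):\ x_{t+1}=f(x_t,u_t;\theta)+w_t,\qquad
\widehat{\mathbf M}:\ \hat x_{t+1}=f(\hat x_t,\hat u_t;\hat\theta)+\hat w_t,
$$
with a common initial state and output map. The parameter $\theta\in\Theta$ is unknown. The noise sequences are i.i.d., with a known density $p$ for $w_t$ and a density $q$ of our choice for $\hat w_t$. Let $\Gamma$ be the set of all *offsets* $f(x,u;\theta)-f(x,u;\hat\theta)$.

**Assumption 1:** *$\Gamma$ is a $d$-dimensional ellipsoid centered at the origin, where $1\le d\le n$.*

Asm. 1 is in force throughout. All quantities below are invariant under linear changes of coordinates, so we take $\Gamma$ to be the unit ball of $\mathbb R^d\times\{0\}$. Small uncertainty then corresponds to widely spread noise.

As in [1], we use the relation $\hat x=x$ and the interface $u=\hat u$. With these choices, $\widehat{\mathbf M}$ is in a *$(0,\delta)$-sub-simulation relation* (SSR) with $\mathbf M(\theta)$ if, for each $(x,u)$, both transition kernels dominate a common measure of mass at least $1-\delta$ [2, Defs. 5–6]. The largest such measure is the minimum of the two kernels. Hence the SSR holds for all $\theta$ exactly when $\delta\ge\sup_{\gamma\in\Gamma}\mathrm{TV}(p_\gamma,q)$. The choice $q=p$ achieves
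$$
\omega_p:=\sup_{\gamma\in\Gamma}\mathrm{TV}(p_\gamma,p).
$$
By the triangle inequality, no $q$ achieves less than $\omega_p/2$. We therefore use $\omega_p$ as the benchmark.

### B. Gaussian mixture surrogates

A GMM is a finite convex combination $q=\sum_k\pi_k\mathcal N(\mu_k,\Sigma_k)$ with $\Sigma_k\succ0$. The total variation distance between its $k$th component and the translate of that component by $\gamma$ is $\kappa(\|\Sigma_k^{-1/2}\gamma\|)$, where $\kappa(b):=1-2\Phi(-b/2)$. Since $\kappa$ is concave on $[0,\infty)$ and $\kappa(1)>3/8$,
$$
\tfrac38\min\{1,b\}\le\kappa(b)\le b/\sqrt{2\pi}. \tag{1}
$$
The triangle inequality gives an SSR with the *certificate*
$$
\delta(p,q):=\mathrm{TV}(p,q)+\mathcal K(q),\qquad
\mathcal K(q):=\sup_{\gamma\in\Gamma}\sum_k\pi_k\,\kappa\big(\|\Sigma_k^{-1/2}\gamma\|\big). \tag{2}
$$
The first term pays for replacing the noise. The second is the bound of [1, Thm. 4] for equal weights and means, with the offset measured after whitening.

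The setting of [1] also lets the nominal weights and means differ from those of the surrogate $q$. For a given $q$, this gains at most a factor of two. Indeed, the componentwise coupling error is the total variation distance between the joint laws of component label and noise, and the triangle inequality applies to the offsets $\gamma$ and $0$.

The two terms in (2) conflict. Suppose that $p$ has bounded support, and fix $\sigma>0$. Components whose first coordinate has standard deviation at least $\sigma$ put a fixed positive fraction of their mass outside the support. If $\mathrm{TV}(p,q)\to0$, their total weight vanishes, so $\liminf\mathcal K(q)\ge\kappa(1/\sigma)$. As $\sigma$ is arbitrary, $\mathcal K(q)\to1$.

### C. Problem statement

For $m\in\{1,2,\dots,\infty\}$, let $\delta_m(p)$ be the infimum of $\delta(p,q)$ over GMMs with at most $m$ distinct covariance matrices. The case $m=1$ is the homoscedastic one used in the case studies of [1]. The case $m=\infty$ allows every finite GMM.

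> **Problem 1:** *Given a noise density $p$, construct a GMM whose certificate is bounded in terms of $\omega_p$ alone.*

> **Problem 2:** *Determine the order, as $\omega\to0$, of*
> $$F_m(\omega):=\sup\{\delta_m(p):\ \omega_p\le\omega\},$$
> *and of the same supremum $F^{\mathrm u}_m(\omega)$ taken over unimodal $p$.*

## III. Multiscale Gaussian Mixture Surrogates

Our solution to Prob. 1 cuts the density into level sets and fills each of them with Gaussians, starting with the widest.

### A. Surrogate of a set

Fix widths $s_1>\dots>s_J>s_{J+1}:=1$ and thresholds $\eta_j:=1/(2s_{j+1})$. For $A\subset\mathbb R^d$ of finite volume, let
$$
\xi_s(x):=\mathbb P(x+sZ\notin A)
$$
be the mass that a Gaussian of width $s$ centered at $x$ leaks out of $A$. We accept this Gaussian if its leakage is smaller than the approximate cost of coupling at the next width. Otherwise, we split it into narrower Gaussians. Formally, set $b_1\equiv1$ and
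$$
\nu_j:=b_j\mathbf 1\{\xi_{s_j}\le\eta_j\}\ \ (j\le J),\qquad
b_{j+1}:=\varphi_{\sqrt{s_j^2-s_{j+1}^2}}*(b_j-\nu_j)\ \ (j<J). \tag{3}
$$
The surrogate of $\mathbf 1_A$ is $g_A:=\sum_j\varphi_{s_j}*\nu_j$. All its weights are nonnegative.

The recursion describes a Brownian motion stopped in the location-scale plane. It is related to Eldan's stochastic localization [9], and stopped laws of this kind are used in [10] to study the identifiability of mixtures. Our estimate of its cost uses level sets and isoperimetry, an approach familiar from the approximation of functions of bounded variation [11].

### B. Surrogate of a density

Superposing the functions $g_A$ and discretizing their means yields a finite GMM with the following guarantee.

**Theorem 1 (Multiscale surrogate):** *For every density $p$ and all widths $s_1>\dots>s_J>s_{J+1}=1$,*
$$
\delta_J(p)\le C\Big(\frac1{s_1}+\omega_p\sum_{j=1}^Js_j\,h(s_{j+1})\Big), \tag{4}
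$$
*where $C$ depends only on $d$. One may take $h(s)=s^{-1/d}$ if $d\ge2$, and $h(s)=\sqrt{\log 2s}/s$ if $d=1$ or $p$ is unimodal.*

## IV. Sharp Rates for Componentwise Couplings

We now solve Prob. 2 by showing that (4), with suitable widths, is optimal in the worst case.

### A. One offset direction or unimodal noise

Define
$$
r_m(\omega):=\omega^{\frac m{m+1}}\,\ell^{\frac{m-1}{2m+2}}\quad(m<\infty),\qquad r_\infty(\omega):=\omega\,\ell^{3/2}.
$$

**Theorem 2 (One-dimensional rates):** *For every $d\ge1$ and $1\le m\le\infty$, we have $F^{\mathrm u}_m(\omega)\asymp r_m(\omega)$. If $d=1$, then also $F_m(\omega)\asymp r_m(\omega)$, and*
$$
F_\infty(\omega)=\Big(\frac4{3\sqrt\pi}+o(1)\Big)\,\omega\log^{3/2}\frac1\omega. \tag{5}
$$
*All these lower bounds hold for uniform noise on a box.*

### B. Several offset directions

**Theorem 3 (General rates):** *Let $d\ge2$, $1\le m\le\infty$, and $S:=\sum_{0\le j<m}d^{-j}$. Then*
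$$
F_m(\omega)\asymp\omega^{S/(S+1)}.
$$
*In particular, $F_1(\omega)\asymp\sqrt\omega$ and $F_\infty(\omega)\asymp\omega^{d/(2d-1)}$.*

The table lists the resulting exponents of $\omega$. The maximal coupling has exponent $1$.

| | $m=1$ | $m=2$ | $m=3$ | $m=\infty$ |
|---|---|---|---|---|
| $d=1$ or unimodal (up to logarithms) | 1/2 | 2/3 | 3/4 | 1 |
| $d=2$ | 1/2 | 3/5 | 7/11 | 2/3 |
| $d=3$ | 1/2 | 4/7 | 13/22 | 3/5 |

The extremal densities in Thm. 3 depend on $\omega$ and have many small holes. The maximal coupling pays for the surface area of the holes. A mixture must either cover the holes and pay for their volume, or fit between them and pay for narrow components.

In a network of $N$ such subsystems, the composition rule $1-\prod_i(1-\delta^i)$ of [1, Thm. 1] therefore yields a worst-case certificate of order $\min\{1,NF_m(\omega)\}$.

### C. Beyond Gaussian mixtures

The polynomial loss could be due to the Gaussian shape or to the positivity of the weights. To separate the two, consider finite sums $g=\sum_ka_k\mathcal N(\mu_k,\Sigma_k)$ with real coefficients, and let
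$$
\delta_\pm(p):=\inf_g\Big(\|p-g\|_1+\sup_{\gamma\in\Gamma}\sum_k|a_k|\,\kappa\big(\|\Sigma_k^{-1/2}\gamma\|\big)\Big).
$$
The bracket is an upper bound on $\omega_p$, so it certifies an SSR with the nominal model whose noise is $p$.

**Theorem 4 (Role of positivity):**

*(a) Let $n=d\ge2$. For every sufficiently small $\omega$, there is a density $p$ with $\omega_p\le\omega$ such that every finite mixture $q=\sum_k\pi_kg^k$ of unimodal densities satisfies*
$$
\mathrm{TV}(p,q)+\sup_{\gamma\in\Gamma}\sum_k\pi_k\mathrm{TV}(g^k_\gamma,g^k)\ge c\,\omega^{d/(2d-1)}.
$$

*(b) For all $1\le d\le n$, we have $\sup\{\delta_\pm(p):\omega_p\le\omega\}\asymp\omega\log(1/\omega)$.*

Thus no other family of unimodal components improves the exponent $d/(2d-1)$, while signed weights remove the polynomial loss. Part (b) uses the classical dyadic decomposition underlying the theory in [8] and is included for comparison.

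## V. Case Study

In the package delivery model of [1], an uncertain gain $\bar\theta$ enters the first state equation through $1.7\bar\theta u^1$, with $|u^1|\le1$. If the gain lies within $\Delta$ of its nominal value, the offsets fill a segment of half-length $1.7\Delta$, so $d=1$. The noise in [1] is itself a GMM, and the offset then contributes only $O(\Delta)$ to the certificate.

Suppose instead that the noise is uniform on an axis-parallel square of side $1.7$. Then $\omega_p=\Delta$, and Appendix C shows that
$$
\delta_1(p)\ge\tfrac12\sqrt\Delta\qquad\text{for }\Delta\le1/9. \tag{6}
$$
Take $\Delta=10^{-3}$, the half-width of the tighter gain interval in [1]. The maximal coupling has error $0.001$. No homoscedastic surrogate has a certificate (2) below $0.0158$, however many components it has. Over $30$ steps, the certified coupled mass $(1-\delta)^{30}$ falls from $0.97$ to less than $0.63$.

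## VI. Conclusion

We determined the worst-case cost of coupling a Gaussian mixture surrogate component by component, for ellipsoidal offset sets and every number of covariance matrices. The results show that a surrogate should be fitted to the size of the model uncertainty as well as to the noise. Our lower bounds concern componentwise certificates over the identity relation. They do not restrict methods that evaluate the maximal coupling directly. We have not bounded the number of components needed to attain the rates, which remains a question for future work.

## Appendix

### A. Proof of Thm. 1

For the construction (3), define
$$
E(A):=2\|g_A-\mathbf 1_A\|_1+\frac1{\sqrt{2\pi}}\sum_j\frac{\|\nu_j\|_1}{s_j},
$$
$$
U_j:=\int_{\{\xi_{s_j}>\eta_j\}}(1-\xi_{s_j}),\qquad
V_j:=\int_{\{\xi_{s_j}\le\eta_j\}}\xi_{s_j},\qquad
I(s,\eta):=\int(1-\xi_s)\min\{\xi_s,\eta\}.
$$

**Lemma 1:** *For every set $A$ of finite volume,*
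$$
E(A)\le\frac{|A|}{s_1}+\frac1{\sqrt{2\pi}}\sum_{j<J}\Big(\frac1{s_{j+1}}-\frac1{s_j}\Big)U_j+2U_J+3\sum_jV_j. \tag{7}
$$
*Consequently, $E(A)\le|A|/s_1+6\sum_jI(s_j,\eta_j)$.*

*Proof.* Induction on $j$ gives $0\le\nu_j\le b_j\le1$ and
$$
1-\sum_{i\le j}\varphi_{s_i}*\nu_i=\varphi_{s_j}*(b_j-\nu_j)\ge0.
$$
Let $u_j$ be the integral of this function over $A$, and let $u_0:=|A|$. By symmetry of the Gaussian kernel,
$$
u_j=\int(b_j-\nu_j)(1-\xi_{s_j})\le U_j,\qquad
\int_{A^c}\varphi_{s_j}*\nu_j=\int\nu_j\xi_{s_j}\le V_j.
$$
Hence $\|g_A-\mathbf 1_A\|_1\le U_J+\sum_jV_j$ and $\|\nu_j\|_1\le u_{j-1}-u_j+V_j$. Summation by parts yields (7). The second claim follows from $1/s_{j+1}=2\eta_j$, $\eta_J=1/2$, and $\eta_jU_j+V_j/2\le I(s_j,\eta_j)$. ∎

**Lemma 2:** *Let $0<\eta\le1/2$.*

*(a) If $A$ is bounded and convex, then $I(s,\eta)\le C\,\mathrm{Per}(A)\,s\,\eta\sqrt{\log(1/\eta)}$.*

*(b) If $d\ge2$ and $A$ is a finite union of cubes, then $I(s,\eta)\le C\,\mathrm{Per}(A)\,s\,\eta^{1/d}$.*

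*Proof.* By scaling, assume $s=1$, and write $\xi=\xi_1$. We use the tail bound $\mathbb P(\|Z\|\ge y)\le2^{d/2}e^{-y^2/4}$.

(a) The inner parallel sets of $A$ are convex subsets of $A$, so their perimeters are at most $\mathrm{Per}(A)$. The coarea formula gives
$$
|\{x\in A:\mathrm{dist}(x,\partial A)\le y\}|\le y\,\mathrm{Per}(A). \tag{8}
$$
On $A$ we have $\xi(x)\le Ce^{-\mathrm{dist}(x,\partial A)^2/4}$. Thus $\int_A\xi\le C\,\mathrm{Per}(A)$, and
$$
\int_A\min\{\xi,\eta\}\le\mathrm{Per}(A)\int_0^\infty\min\{Ce^{-y^2/4},\eta\}\,dy\le C\,\mathrm{Per}(A)\,\eta\sqrt{\log(1/\eta)}.
$$
The contribution of $A^c$ to $I$ is at most $\eta\int_{A^c}(1-\xi)=\eta\int_A\xi$.

(b) Tile $\mathbb R^d$ by unit cubes $Q$ with centers $z_Q$. Call $Q$ *full* if $|A\cap Q|\ge1/2$ and *empty* otherwise, and let $B$ be the union of the full cubes. Put $a_Q:=1$ if $Q$ shares a face with a cube of the other type, and $a_Q:=|(A\triangle B)\cap Q|$ otherwise.

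For an open box $O$, the relative isoperimetric inequality [12, Ch. 3] states that
$$
\min\{|A\cap O|,|O\setminus A|\}^{1-1/d}\le C_O\,\mathrm{Per}(A;O),
$$
where $\mathrm{Per}(A;O)$ is the perimeter inside $O$ and $C_O$ depends only on the shape of $O$. Apply it to single cubes and to unions of two adjacent cubes of different types. In the latter case, both volumes are at least $1/2$. These boxes have bounded overlap, so
$$
\sum_Qa_Q^{1-1/d}\le C\,\mathrm{Per}(A).
$$

Let $\xi^B$ be the leakage function of $B$. Then
$$
|\xi-\xi^B|(x)\le\sum_Qa_Q\sup_{y\in Q}\varphi_1(x-y),\qquad
\min\{\xi^B,1-\xi^B\}(x)\le Ce^{-\mathrm{dist}(x,\partial B)^2/4}.
$$
Every point of $\partial B$ lies in a closed cube with $a_Q=1$. Therefore
$$
v(x):=\min\{\xi,1-\xi\}(x)\le C\sum_Qa_Qe^{-\|x-z_Q\|^2/8}.
$$
The integrand of $I$ is at most $\min\{v,\eta\}\le\eta^{1/d}v^{1-1/d}$. Since $t\mapsto t^{1-1/d}$ is subadditive and $d\ge2$, integration gives $I\le C\eta^{1/d}\sum_Qa_Q^{1-1/d}$. ∎

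Write points of $\mathbb R^n$ as $(x,z)\in\mathbb R^d\times\mathbb R^{n-d}$, omitting $z$ if $n=d$.

**Lemma 3:** *Let $\tilde p(x,z)=\int\mathbf 1_{A(z,\lambda)}(x)\,\Lambda(d\lambda)$ be integrable, where $\Lambda$ is $\sigma$-finite and the integrand is jointly measurable. Then*
$$
\delta_J(p)\le2\|p-\tilde p\|_1+\iint E(A(z,\lambda))\,\Lambda(d\lambda)\,dz.
$$

*Proof.* Assume that the right-hand side is finite. Apply (3) to each set, and integrate $\nu_j$ against $\Lambda$ to obtain $\bar\nu_j(x,z)\ge0$. Measurability follows from Fubini's theorem. Let $G:=\sum_j\varphi_{s_j}*\bar\nu_j$, with convolution in $x$, and $K:=\sum_j\|\bar\nu_j\|_1/(\sqrt{2\pi}s_j)$. Then $2\|G-\tilde p\|_1+K\le\iint E$.

Convolve $G$ in $z$ with $\mathcal N(0,\beta^2I)$ for small $\beta$. Then replace each $\bar\nu_j$ by a finitely supported measure of the same mass. By continuity of translations in $L^1$, both steps can be made to change $G$ arbitrarily little. We obtain a finite nonnegative Gaussian sum $G'$ with covariances $\mathrm{diag}(s_j^2I_d,\beta^2I)$. By (1), its componentwise coupling cost is at most $K$.

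Put $\epsilon:=\|G'-p\|_1$, so that the mass of $G'$ is within $\epsilon$ of one. If the mass is at least one, normalize $G'$. Otherwise, add the missing mass as a component with one of the same covariances. In both cases, the resulting GMM satisfies $\mathrm{TV}(p,q)\le\epsilon$ and $\mathcal K(q)\le K+\epsilon$. ∎

Let $W(A):=\sum_{i=1}^d|A\triangle(A+e_i)|$. For integrable $g\ge0$ on $\mathbb R^d$, the layer-cake formula gives
$$
\int_0^\infty W(\{g>\lambda\})\,d\lambda=\sum_{i=1}^d\|g-g_{e_i}\|_1. \tag{9}
$$

**Lemma 4:** *Every bounded convex set satisfies $\min\{|A|,\mathrm{Per}(A)\}\le d\,W(A)$.*

*Proof.* Assume $|A|>0$. Let $v_i$ be the $(d-1)$-volume of the projection of $A$ along $e_i$, with $v_i=1$ if $d=1$. The chord length $l$ in direction $e_i$ is concave on this projection, and $\sup l\ge|A|/v_i$. Comparison with a cone shows that the mean of the concave function $\min\{l,1\}$ is at least $1/d$ times its supremum. Hence
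$$
|A\triangle(A+e_i)|=2\int\min\{l,1\}\ge\tfrac2d\min\{|A|,v_i\}.
$$
Sum over $i$ and use $\mathrm{Per}(A)\le2\sum_iv_i$. ∎

*Proof of Thm. 1.* For general $p$, let $\tilde p$ be the average of $p$ in $x$ over the unit lattice cubes. Then
$$
\|p-\tilde p\|_1\le\int_{[-1,1]^d}\|p-p_v\|_1\,dv\le C\omega_p.
$$
For almost every $z$ and every $\lambda>0$, the set $A(z,\lambda):=\{x:\tilde p(x,z)>\lambda\}$ is a finite union of lattice cubes, so $\mathrm{Per}(A)=W(A)$. Averaging is an $L^1$ contraction that commutes with lattice shifts. Thus (9) gives
$$
\iint|A|=1,\qquad\iint\mathrm{Per}(A)\le2d\,\omega_p. \tag{10}
$$
For $d\ge2$, Lems. 1, 2(b), and 3 yield (4). For $d=1$, split each level set into its maximal intervals. These belong to a countable family, and the splitting preserves (10). Lem. 2(a) then applies in place of Lem. 2(b).

For unimodal $p$, use the convex sets $A(z,\lambda):=\{x:p(x,z)>\lambda\}$, almost all of which have finite volume. Discard those with $|A|\le dW(A)$, and let $\tilde p$ be the superposition of the rest. The retained sets have positive volume and are therefore bounded. By Lem. 4, they satisfy $\mathrm{Per}(A)\le dW(A)$. By (9), both $\|p-\tilde p\|_1$ and the total retained perimeter are at most $2d^2\omega_p$. Lems. 1, 2(a), and 3 conclude the proof. ∎

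### B. Two tools for the lower bounds

*Marginals.* Projection onto the first $d'\le d$ coordinates maps a GMM to a GMM. It increases neither total variation distances nor the number of distinct covariances. Hence $\delta_m(p)\ge\delta_m(p')$, where $p'$ is the marginal of $p$ and the offsets fill the unit ball of $\mathbb R^{d'}$. The same holds for $\delta_\pm$. If $d'=d$ and $p=p'\otimes p''$, then also $\omega_p=\omega_{p'}$. We may therefore prove all lower bounds with $n=d$.

*Narrow components.* Call $\sigma_k:=\lambda_{\min}(\Sigma_k)^{1/2}$ the *width* of a component. If $\sigma_k\le\tau$, then $\mathrm{tr}\,\Sigma_k^{-1}\ge\tau^{-2}$, so $\|\Sigma_k^{-1/2}e_i\|\ge1/(\sqrt d\,\tau)$ for some $i$. Summing (1) over $i$ and $k$ gives
$$
\sum_{k:\,\sigma_k\le\tau}\pi_k\le3d^{3/2}\,\tau\,\mathcal K(q)\qquad\text{for all }\tau\ge1. \tag{11}
$$

### C. Proof of Thm. 2

*Upper bounds.* For finite $m$, put $R:=r_m(\omega)/\omega$ and $s_j:=R(R/\sqrt\ell)^{m-j}$ for $1\le j\le m$. Then $s_1=1/r_m(\omega)$ and $s_jh(s_{j+1})\le CR$, so (4) gives $Cr_m(\omega)$. For $m=\infty$, take $s_j=2^{J+1-j}$ with $s_1\asymp1/\omega$. The sum in (4) is then at most $C\ell^{3/2}$.

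To obtain the constant in (5), fix $\rho>1$, and take $s_j=\rho^{J+1-j}$ with $J=\lceil\ell/\log\rho\rceil$. For an interval $A=[a,b]$,
$$
\xi_s(x)=\Phi((a-x)/s)+\Phi((x-b)/s).
$$
At distance $y$ from the boundary inside $A$, this is at most $e^{-y^2/(2s^2)}$. Also $\int_{A^c}(1-\xi_s)\le2s$. Finally, for $y_0\ge0$ we have $\int_{y_0}^\infty\Phi(-y)\,dy\le\sqrt{\pi/2}\,\Phi(-y_0)$. These facts give
$$
U_j\le2s_j\big(\sqrt{2\log(2s_{j+1})}+1\big),\qquad V_j\le3s_j\eta_j=3\rho/2.
$$
Substituting into (7), we obtain
$$
E(A)\le\omega|A|+\frac{2(\rho-1)}{\sqrt{2\pi}}\sum_{i<J}\sqrt{2i\log\rho}+O_\rho(\ell)
=\omega|A|+\frac4{3\sqrt\pi}\,\frac{\rho-1}{\log\rho}\,\ell^{3/2}+O_\rho(\ell).
$$
Each interval has perimeter two, so by (10) the intervals have total weight at most $\omega$. Apply Lem. 3, let $\omega\to0$, and then let $\rho\downarrow1$.

For the lower bounds, take the uniform density on $[0,L]^d$ with $L=\sqrt d/\omega$, which has $\omega_p\le\omega$. By passing to a marginal, we may assume that $p$ is uniform on $[0,L]\subset\mathbb R$.

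*Lower bound for finite $m$.* A scalar Gaussian density $N$ of width $\sigma$ satisfies $N(x)^2=e^{y^2/\sigma^2}N(x-y)N(x+y)$. By the Cauchy–Schwarz inequality, every nonnegative Gaussian sum $g$ with widths at least $\sigma$ satisfies
$$
g([0,y])^2\le e^{y^2/\sigma^2}\,g([-y,0])\,g([y,2y]). \tag{12}
$$

Let $q$ have at most $m$ widths, and put $T:=\max\{3,L\,\delta(p,q)\}$. On every Borel set, $Lq$ differs from Lebesgue measure on $[0,L]$ by at most $T$. Suppose that $\tau\ge1$ and $y:=32T\tau\le L$. Let $g$ be the part of $Lq$ with widths greater than $\tau$. By (11),
$$
g([0,y])\ge y-T-3\tau T\ge y/2,
$$
while $g([-y,0])\le T$ and $g([y,2y])\le2y$. In particular, $g\ne0$. Its smallest width $\tau'$ satisfies $e^{y^2/\tau'^2}\ge y/(8T)=4\tau$ by (12). Hence
$$
\tau<\tau'\le\frac{32T\tau}{\sqrt{\log4\tau}}.
$$

Start from $\tau_0=1$ and repeat this step to obtain $\tau_1<\tau_2<\cdots$. There are at most $m$ widths, so $32T\tau_j>L$ for some $j\le m$. The bound on $\tau'$ is increasing in $\tau$. Induction therefore gives $\tau_j\le(32T)^j(\log T)^{-(j-1)/2}$ for $j\ge1$, because this expression is at least $T$. It also increases with $j$, and so
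$$
L\le(32T)^{m+1}(\log T)^{-(m-1)/2}.
$$
For large $L$, this first gives $\log T\ge c\log L$, and then $T\ge cL^{1/(m+1)}(\log L)^{(m-1)/(2m+2)}$. Thus $\delta(p,q)=T/L\ge c\,r_m(\omega)$.

*Lower bound for $m=\infty$.* We construct a function $\psi$ with $|\psi|\le1/2$ such that
$$
\mathbb E\,\psi(X)\le\kappa(1/\sigma)\qquad\text{for every }X\sim\mathcal N(\mu,\sigma^2). \tag{13}
$$
Then $\mathrm{TV}(p,q)\ge\int\psi p-\int\psi q$ and $\mathcal K(q)\ge\int\psi q$, so $\delta(p,q)\ge\int\psi p$ for every GMM $q$.

Fix $\zeta\in(0,1/2)$. Let $D(x):=\min\{x,L-x\}$ and $\chi(y):=y^{-1}\sqrt{(\log y)/\pi}$. On $[2,\infty)$, the function $\chi$ is decreasing, is at most $1/2$, and satisfies $\int_2^y\chi\le\log^{3/2}y$. For $y_0\ge2$ to be chosen, set
$$
\psi(x):=\begin{cases}-1/2,&D(x)<0,\\ 0,&0\le D(x)<y_0,\\ (1-\zeta)^3\chi(D(x)),&D(x)\ge y_0.\end{cases}
$$
Consider first large $\sigma$, and put $a:=(1-\zeta)\sqrt{2\log\sigma}$. The following estimates hold as $\sigma\to\infty$, uniformly in $L$, $\mu$, and $y_0$.

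Suppose that $D(\mu)\le a\sigma$. Then $\mathbb P(D(X)<0)\ge\Phi(-a)=\sigma^{-(1-\zeta)^2+o(1)}$. The density of $D(X)$ is at most $1/\sigma$, so the positive part of $\psi$ has expectation at most $\sigma^{-1}\log^{3/2}\sigma+\chi(\sigma)=\sigma^{-1+o(1)}$. Hence $\mathbb E\,\psi(X)<0$.

Suppose that $D(\mu)>a\sigma$, and put $y_1:=(1-\zeta)a\sigma$. If $D(x)\le y_1$, then $|x-\mu|\ge\zeta a\sigma$. The density of $D(X)$ on $[0,y_1]$ is therefore at most $\sigma^{-1-\zeta^2(1-\zeta)^2}$, and
$$
\mathbb E\,\psi(X)\le\sigma^{-1-\zeta^2(1-\zeta)^2}\log^{3/2}y_1+(1-\zeta)^3\chi(y_1)=\frac{1-\zeta+o(1)}{\sqrt{2\pi}\,\sigma}.
$$

Since $\kappa(1/\sigma)\sim1/(\sqrt{2\pi}\sigma)$, both cases give (13) for $\sigma\ge\sigma_0(\zeta)$. Now choose $y_0$ with $\chi(y_0)\le\kappa(1/\sigma_0)$. Then (13) also holds for $\sigma<\sigma_0$. Finally, as $L\to\infty$,
$$
\int\psi p=\frac{2(1-\zeta)^3}L\int_{y_0}^{L/2}\chi\ \sim\ (1-\zeta)^3\,\frac4{3\sqrt\pi}\,\frac{\log^{3/2}L}L.
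$$
Letting $\zeta\downarrow0$ concludes the proof. ∎

*Proof of (6).* Pass to the first marginal, which is uniform on $[0,L]$ with $L=1/\Delta\ge9$. Let $\sigma$ be the common width, $y:=\min\{\sigma,L\}$, and $T:=L\,\mathrm{TV}(p,q)$. If $T\le y$, then (12) gives $(y-T)^2\le eT(y+T)$, which fails for $T\le y/6$. Hence $T\ge y/6$. If $\sigma\ge L$, it follows that $\delta(p,q)\ge1/6$. If $\sigma\le1$, then (1) gives $\delta(p,q)\ge3/8$. In the remaining case,
$$
\delta(p,q)\ge\frac\sigma{6L}+\frac3{8\sigma}\ge\frac1{2\sqrt L}.\qquad∎
$$

### D. Proof of Thm. 3

For finite $m$ and $R\ge2$, define
$$
s_{m+1}:=1,\qquad s_j:=R\,s_{j+1}^{1/d},\qquad\text{so that}\quad s_1=R^S. \tag{14}
$$

*Upper bounds.* With these widths, (4) is at most $C(R^{-S}+m\omega R)$. Choose $R=\omega^{-1/(S+1)}$. For $m=\infty$, the widths $s_j=2^{J+1-j}$ give $C(1/s_1+\omega s_1^{1-1/d})$. Choose $s_1\asymp\omega^{-d/(2d-1)}$.

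*Perforated cubes.* For $s\ge R$, let $H:=s\mathbb Z^d+[0,R/2]^d$. Let $\Omega$ be a cube made of cells of $s\mathbb Z^d$, and let $p^s$ be uniform on $\Omega\setminus H$. We take $\Omega$ so large that its perimeter is at most the total perimeter of the holes inside it. The inequality $|A\triangle(A+\gamma)|\le\|\gamma\|\,\mathrm{Per}(A)$ then gives
$$
\omega_{p^s}\le CR^{d-1}/s^d. \tag{15}
$$

Let $\Omega^+$ be the closed $\sqrt d\,s$-neighborhood of $\Omega$. We claim that every Gaussian density $N$ of width at least $s$ satisfies
$$
\int_\Omega N\le C(s/R)^d\int_{H\cap\Omega^+}N. \tag{16}
$$
The function $y\mapsto\log N(y)+\|y-x\|^2/(2s^2)$ is convex. So if $x$ lies in a cube of side $s$, then $N(x)$ is at most $e^{d/2}$ times the largest value of $N$ at a vertex. For $v\in[0,R/2]^d$, cover $\Omega$ by the cells of $v+s\mathbb Z^d$ that meet it. This gives
$$
\int_\Omega N\le(2s)^de^{d/2}\sum_{y\in(v+s\mathbb Z^d)\cap\Omega^+}N(y).
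$$
Integrating over $v$ proves (16).

*Lower bound for finite $m$.* With $s_j$ as in (14), put $\alpha_j:=s_{j+1}/(ms_1)$ and
$$
p:=\sum_{j=1}^m\alpha_jp^{s_j}+\Big(1-\sum_{j=1}^m\alpha_j\Big)p^0.
$$
Here $p^0$ is uniform on a cube so large that $\omega_{p^0}\le1/(Rs_1)$. Denote the cube and holes of $p^{s_j}$ by $\Omega_j$ and $H_j$. Place all $m+1$ cubes at mutual distances greater than $\sqrt d\,s_1$, so that $p(H_j\cap\Omega_j^+)=0$. Since $(s_j/R)^d=s_{j+1}$, (15) gives
$$
\omega_p\le C/(Rs_1)=CR^{-(S+1)}.
$$
Choose $R$ so that the right-hand side equals $\omega$.

Let $q$ have at most $m$ covariance matrices. At least one of the $m+1$ disjoint intervals
$$
(s_{m+1},s_m),\ \dots,\ (s_2,s_1),\ (s_1,\infty)
$$
contains no width of $q$. If it is the last one, (11) gives $\mathcal K(q)\ge c/s_1$.

Suppose that it is $(s_{j+1},s_j)$. Apply (11) to the components of width at most $s_{j+1}$, and (16) to all the others. We obtain
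$$
\alpha_j-\mathrm{TV}(p,q)\le q(\Omega_j)\le Cs_{j+1}\big(\mathcal K(q)+q(H_j\cap\Omega_j^+)\big)\le Cs_{j+1}\,\delta(p,q).
$$
In both cases, $\delta(p,q)\ge c/s_1\ge c\,\omega^{S/(S+1)}$.

The lower bound for $m=\infty$ is the Gaussian case of Thm. 4(a), which is proved next. ∎

### E. Proof of Thm. 4

(a) Take the perforated density $p=p^s$ with $s=R^{d/(d-1)}$. The holes occupy the fraction $1/(2^ds)$ of each cell. By (15), $\omega_p\le Cs^{-(2d-1)/d}$, and we choose $R$ so that this bound equals $\omega$.

Let $A$ be bounded and convex. Each point of $A\cap\Omega$ either lies in a cell of $\Omega$ contained in $A$, or is within distance $\sqrt d\,s$ of $\partial A$. By (8) and Lem. 4,
$$
\begin{aligned}
|A\cap\Omega|&\le2^ds\,|A\cap H\cap\Omega|+\min\{|A|,\sqrt d\,s\,\mathrm{Per}(A)\}\\
&\le2^ds\,|A\cap H\cap\Omega|+d^{3/2}s\,W(A).
\end{aligned}
$$
Every positive superlevel set of $g^k$ is either null or bounded and convex. Integrate the inequality over these sets, sum with weights $\pi_k$, and use (9). This gives
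$$
q(\Omega)\le2^ds\,q(H\cap\Omega)+2d^{5/2}s\,\sup_{\gamma\in\Gamma}\sum_k\pi_k\mathrm{TV}(g^k_\gamma,g^k).
$$
We have $q(\Omega)\ge1-\mathrm{TV}(p,q)$ and $q(H\cap\Omega)\le\mathrm{TV}(p,q)$. The quantity in (a) is therefore at least $c/s\ge c\,\omega^{d/(2d-1)}$.

(b) Let $P_s$ denote convolution with $\varphi_s$ in the first $d$ coordinates. Splitting a translation into steps of length at most one gives
$$
\|p-P_sp\|_1\le2\omega\,\mathbb E\lceil s\|Z\|\rceil\le Cs\omega\qquad\text{for }s\ge1.
$$
With $J:=\lceil\log_2(1/\omega)\rceil$, write
$$
P_1p=P_{2^J}p+\sum_{j=0}^{J-1}P_{2^j}\big(p-P_{\sqrt3\,2^j}\,p\big).
$$
The first term has width $2^J$ and total weight one. The $j$th summand has width $2^j$ and total absolute weight at most $C2^j\omega$. Discretizing as in Lem. 3 and using (1), we get
$$
\delta_\pm(p)\le C(\omega+2^{-J}+J\omega)\le C\omega\ell.
$$

For the lower bound, reduce as in Appendix C to the uniform density on $[0,L]$ with $L=\sqrt d/\omega$. Let
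$$
\psi(x):=\frac x{1+x^2}=\int_0^\infty e^{-t}\sin(tx)\,dt.
$$
For $X\sim\mathcal N(\mu,\sigma^2)$, (1) gives
$$
|\mathbb E\,\psi(X)|\le\int_0^\infty e^{-t-\sigma^2t^2/2}\,dt\le\min\{1,\sqrt{\pi/2}/\sigma\}\le4\kappa(1/\sigma).
$$
Hence every signed Gaussian sum $g$ satisfies
$$
\frac{\log(1+L^2)}{2L}=\int\psi p\le\tfrac12\|p-g\|_1+4\sum_k|a_k|\,\kappa(1/\sigma_k),
$$
and so $\delta_\pm(p)\ge c\,\omega\ell$. ∎
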